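# Uniform Convergence of Multi-Task Support Vector Regression: Even Norms Are Exceptional

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case rate of uniform convergence of vector-valued support vector regression with the $p$-norm loss, over all bounded operator-valued kernels. The rate depends on whether $p$ is an even integer. With $d$ tasks and $m$ examples, $d\le m\le d^{O(1)}$, it is $1/\sqrt m$ up to logarithms for $p=2,4,6,\dots$, and $d^{1/p+o(1)}/\sqrt m$ for every other $p\ge1$. In the second case some empirical risk minimizer attains the slow rate on a noiseless problem. For infinite-dimensional outputs we obtain the exact exponent in every Schatten class between trace-class and bounded kernels, and even integers are again exceptional. The bound for even $p$ uses collision estimators on tensor powers of the feature space. The lower bound for other $p$ uses kernels built from Reed–Muller codes.

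## 1 Introduction

Generalization bounds for kernel methods are usually obtained either from uniform convergence on a ball of the reproducing kernel Hilbert space (RKHS), or from the stability of a regularized algorithm. For scalar outputs and convex Lipschitz losses, the two approaches give the same worst-case rate. For vector outputs they appear to need different assumptions. The capacity bounds of Caponnetto and De Vito [6] and of Maurer [13] involve the trace of the operator $K(x,x)$. Audiffren and Kadri [3] showed that stability needs only its operator norm. One of their applications is Brudnak's vector-valued support vector regression (SVR) [5], whose loss is built on a $p$-norm of the residual. They treat the Hilbert norm, but their theorem gives the same stability constant for every $p\ge2$.

This raises a question. *For which $p$-norms does stability give something that uniform convergence cannot?*

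The known results do not settle it. With $d$ tasks and $m$ examples, Maurer's vector contraction inequality [13] bounds the uniform deviation by $O(d^{\max(1/p,1/2)}/\sqrt m)$. Covering arguments in the maximum norm, as in Lei et al. [10], give $d^{1/p}/\sqrt m$ up to logarithms. On the negative side, the example of Shalev-Shwartz et al. [17] shows that a norm loss can require $\log d$ examples. Feldman [7] obtained lower bounds polynomial in the dimension for stochastic convex optimization. Schliserman and Koren [16], improving on Magen and Shamir [12], proved that Maurer's bound is nearly tight for vector-valued prediction. These polynomial lower bounds use losses designed for the purpose, with exponentially many affine pieces. They do not apply to a prescribed loss such as the sum of absolute errors.

We answer the question for every finite $p$. Our contributions are the following: **1)** for even $p$, we replace the factor $d^{1/p}$ by logarithms, for every bounded kernel; **2)** for every other $p$, including $p=1$, we show that $d^{1/p}$ is correct up to a subpolynomial factor and is attained by an empirical risk minimizer; **3)** for infinite-dimensional outputs, we find the exact exponent under each Schatten condition; **4)** we show that for $p=1$ the slow rate cannot occur with separable or multiplication kernels. To our knowledge this dichotomy has not been observed before.

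Related dichotomies are known in other subjects, and we borrow from them. Li, Wang and Woodruff [11] separate even from non-even $p$ in subspace sketching through the Fourier coefficients of $|\xi_1+\dots+\xi_q|^p$, and Lemma 3 uses that idea. Acharya et al. [2] separate integer from non-integer orders in the estimation of Rényi entropy, and Lemma 2 uses the collision estimator they analyze. Bounding capacity by viewing a vector as a measured quantum state is an idea found in Kerenidis and de Wolf [8] and Aaronson [1]. Briët, Dvir and Gopi [4] relate locally decodable codes to failures of uniform convergence for smooth functions on the cube.

Section 2 fixes the setting and recalls the tools. Section 3 states the rates and proves the upper bounds. Section 4 constructs the kernels that give the lower bounds. Section 5 compares the rates with those of stability and gives examples, and Section 6 lists what remains open.

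## 2 Notation, Background and Hypotheses

The output space $\mathcal Y$ is either $\mathbb R^d$ or $\ell_2$, with its Euclidean structure. We fix $1\le p<\infty$, and require $p\ge2$ when $\mathcal Y=\ell_2$. Let $\mathcal H$ be a separable RKHS of functions $\mathcal X\to\mathcal Y$, with measurable kernel $K$ and closed unit ball $\mathcal B$.

The evaluation maps $A_xf=f(x)$ satisfy $K(x,x')=A_xA_{x'}^*$. Conversely, any family of bounded operators $A_x$ from a Hilbert space to $\mathcal Y$ defines a kernel by this formula, and then $\mathcal B=\{x\mapsto A_xu:\|u\|\le1\}$. See [15] for background.

The SVR loss with tube width $\epsilon\ge0$ is
$$c(y,f,x)=\max\big(\|y-f(x)\|_p-\epsilon,\,0\big).$$
It is convex in $f(x)$ and Lipschitz for the Euclidean norm, with constant $\mathrm{Lip}_p=d^{1/p-1/2}$ if $p<2$ and $\mathrm{Lip}_p=1$ otherwise. We write $R(f)=\mathbb E\,c(Y,f,X)$. The average loss on a training set $Z$ of $m$ independent copies of $(X,Y)$ is $R_{emp}(f,Z)$.

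Our first two hypotheses are those of [3], normalized.

**Hypothesis 1.** $\|K(x,x)\|_{op}\le1$ for all $x$.

**Hypothesis 2.** $\|Y\|_2\le1$ almost surely.

For infinite-dimensional outputs we use a scale of conditions indexed by $r\in[1,\infty)$.

**Hypothesis 3.** $\operatorname{Tr}\big(K(x,x)^r\big)\le1$ for all $x$.

*Remark 1.* Hypothesis 3 implies Hypothesis 1, which is its limit as $r\to\infty$. The case $r=1$ is the condition of [6], called Hilbert–Schmidt in [3]. It says that $A_x$ is Hilbert–Schmidt. The weaker case $r=2$ says that $K(x,x)$ itself is Hilbert–Schmidt.

**Definition 1.** For $\mathcal Y=\mathbb R^d$, let $\Delta_p(m,d)$ be the supremum of
$$\mathbb E\sup_{f\in\mathcal B}\big(R(f)-R_{emp}(f,Z)\big)\tag{1}$$
over all $\epsilon\ge0$ and all input spaces, kernels and distributions satisfying Hypotheses 1 and 2. For $\mathcal Y=\ell_2$, let $\Delta_{p,r}(m)$ be the same supremum under Hypotheses 2 and 3.

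Below, $C$ denotes an absolute constant and $C_p$ a constant depending only on $p$. Both may change from line to line. The $\sigma_i$ are independent uniform signs, and $z_+=\max(z,0)$. We use the following standard results.

**(a) Symmetrization and contraction** [9]. The quantity (1) is at most $2\,\mathbb E\,\mathfrak R(Z)$, where
$$\mathfrak R(Z)=\frac1m\,\mathbb E_\sigma\sup_{\|f\|\le1}\sum_{i=1}^m\sigma_i\|y_i-A_if\|_p,\qquad A_i=A_{x_i}.$$

**(b) Vector contraction** [13, Section 4.3]. We have $m\,\mathfrak R(Z)\le \mathrm{Lip}_p\big(2\sum_i\operatorname{Tr}K(x_i,x_i)\big)^{1/2}$.

**(c) Dual Sudakov inequality** [9, Section 3.3]. Let $\mathcal N$ be a seminorm on a Euclidean space and $G$ a standard Gaussian vector. The Euclidean unit ball is covered by at most $\exp\big(C(\mathbb E\,\mathcal N(G))^2/\delta^2\big)$ balls of $\mathcal N$-radius $\delta$.

**(d) Truncated Dudley bound** [18]. Equip $V\subset\mathbb R^m$ with the distance $m^{-1/2}\|v-v'\|_2$, and let $N(\delta)$ be its covering numbers. If $V$ has diameter at most $\delta_1$ and $0<\delta_0\le\delta_1$, then
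$$\frac1m\mathbb E\sup_{v\in V}\sum_i\sigma_iv_i\le C\delta_0+\frac C{\sqrt m}\int_{\delta_0}^{\delta_1}\sqrt{\log N(\delta)}\,d\delta .$$

**(e) Subadditivity of matrix cumulants** [19, Lemma 3.4]. Independent bounded random symmetric matrices $X_i$ satisfy $\mathbb E\operatorname{Tr}\exp\sum_iX_i\le\operatorname{Tr}\exp\sum_i\log\mathbb E\,e^{X_i}$.

We need a consequence of (e) in which the variance is measured only on the vectors of interest.

**Lemma 1.** *Let $Q_1,\dots,Q_m$ be symmetric $N\times N$ matrices. Let $\Psi$ be a set of unit vectors such that $\|Q_i\psi\|_2\le v$ for all $i$ and all $\psi\in\Psi$. Then*
$$\mathbb E\sup_{\psi\in\Psi}\sum_i\sigma_i\langle\psi,Q_i\psi\rangle\le v\sqrt{2m\log N}.$$

*Proof.* For $\eta>0$ put $X_i=\eta\sigma_iQ_i-\eta^2Q_i^2/2$. Then $\mathbb E\,e^{X_i}=\cosh(\eta Q_i)e^{-\eta^2Q_i^2/2}\preceq I$. By (e) and Jensen's inequality, $\mathbb E\,\lambda_{\max}(\sum_iX_i)\le\log N$. For every $\psi\in\Psi$,
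$$\eta\sum_i\sigma_i\langle\psi,Q_i\psi\rangle\le\lambda_{\max}\Big(\sum_iX_i\Big)+\frac{\eta^2mv^2}2 .$$
Take the supremum and the expectation, and optimize over $\eta$. $\square$

## 3 Uniform Convergence of Multi-Task SVR

Set
$$k=\min(m,d),\qquad \rho=\frac{k^{1/p}}{\sqrt m}\Big(\frac dk\Big)^{(1/p-1/2)_+},\qquad \omega(k)=\sqrt{\log(3k)\,\log\log(3k)} .$$
Thus $\rho=d^{1/p}/\sqrt m$ when $m\ge d$, and $e^{\omega(k)}=k^{o(1)}$.

**Theorem 1.** *Let $m,d\ge1$.*

*(i) If $p$ is an even integer and $\zeta=\min\big(1,\log(2md)/m\big)$, then*
$$\frac1C\min\Big(1,\sqrt{\frac{\log(2d)}m}\Big)\le\Delta_p(m,d)\le Cp\sqrt\zeta\,\log\frac e\zeta .$$

*(ii) If $p$ is not an even integer, then*
$$\rho\,e^{-C_p\omega(k)}\le\Delta_p(m,d)\le C_p\,\rho\,\log(2m)\sqrt{\log(2d)} .$$
*For $p<2$ the upper bound holds without the logarithms.*

**Theorem 2.** *Let $\mathcal Y=\ell_2$, $2\le p<\infty$ and $1\le r<\infty$. Then $\Delta_{p,r}(m)=m^{-\alpha+o(1)}$ as $m\to\infty$, where*
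$$\alpha=\begin{cases}\dfrac12&\text{if $p$ is an even integer,}\\[2mm] \dfrac12-\Big(\dfrac1p-\dfrac1{2r}\Big)_+&\text{otherwise.}\end{cases}$$

All the lower bounds hold with $\epsilon=0$ and $Y=0$. They are proved in Section 4, and the rest of this section proves the upper bounds.

For even $p$, the $p$-th power of the norm is a quadratic form on a tensor power of $\mathcal H$. This alone is not enough, since the $p$-th root is not Lipschitz at zero. We therefore read the squared coordinates of the residual as probabilities and estimate the norm itself by sampling. For a probability vector $t=(t_j)_{j\ge0}$, let
$$\Phi(t)=\Big(\sum_{j\ge1}t_j^{p/2}\Big)^{1/p}.$$

**Lemma 2.** *Let $p$ be even. For every $s\ge1$ there is a function $\widehat\Phi_s:\{0,1,\dots\}^s\to[0,1]$ which, evaluated on $s$ independent draws from any $t$, satisfies*
$$\mathbb E\big(\widehat\Phi_s-\Phi(t)\big)^2\le p^2/s .$$

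*Proof.* Put $a=p/2$ and $\tau=\Phi(t)^2\le1$, so that $\sum_{j\ge1}t_j^a=\tau^a$. Let $U$ be the fraction of $a$-element subsets of $\{1,\dots,s\}$ on which the draws are all equal and nonzero, with $U=0$ if $s<a$. Define $\widehat\Phi_s=U^{1/p}$. We have $\mathbb EU\le\tau^a$, with equality if $s\ge a$.

If $s\tau<a^2$, Jensen's inequality gives
$$\mathbb E(\widehat\Phi_s-\Phi)^2\le\mathbb E\,U^{1/a}+\tau\le2\tau\le2a^2/s.$$

Suppose now that $s\tau\ge a^2$. The indicators attached to two disjoint subsets are independent. If two subsets share $b\ge1$ elements, the covariance of their indicators is at most $\sum_{j\ge1}t_j^{2a-b}\le\tau^{2a-b}$, because $t_j\le\tau$ for $j\ge1$. Two independent uniform $a$-subsets share $b$ elements with probability at most $\binom ab(a/s)^b\le(a^2/s)^b/b!$. Hence
$$\frac{\operatorname{Var}U}{\tau^{2a}}\le\sum_{b\ge1}\frac1{b!}\Big(\frac{a^2}{s\tau}\Big)^b\le\frac{2a^2}{s\tau}.$$
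Since $|z^{1/p}-1|\le|z-1|$ for $z\ge0$, we obtain
$$\mathbb E(\widehat\Phi_s-\Phi)^2\le\tau\,\mathbb E(U/\tau^a-1)^2\le2a^2/s.\qquad\square$$

The error in Lemma 2 does not depend on the number of outcomes. The next result transfers this property to the Rademacher average.

**Proposition 1.** *Let $p$ be even. Suppose that $\|A_i\|_{op}\le1$, $\operatorname{rank}A_i\le D$ and $\|y_i\|_2\le1$ for all $i$. Then $\mathfrak R(Z)\le Cp\sqrt\zeta\log(e/\zeta)$, where $\zeta=\min(1,\log(2mD)/m)$.*

*Proof.* Since $\mathfrak R(Z)\le2$, we may assume $\zeta<1$. We may also restrict $f$ to the span of the ranges of the $A_i^*$. Define
$$u=\tfrac1{\sqrt2}\big(f,1,\sqrt{1-\|f\|^2}\big),\qquad V_i(f',z,z')=\tfrac1{\sqrt2}(A_if'-zy_i).$$
Then $u$ is a unit vector in a space of dimension $N\le mD+2$, each $V_i$ is a contraction, and $V_iu=(A_if-y_i)/2$.

Let $(e_j)_{j\ge1}$ be the standard basis of $\mathcal Y$. Put $\Pi_{ij}=V_i^*e_je_j^*V_i$ for $j\ge1$, and $\Pi_{i0}=I-V_i^*V_i$. For each $i$ these matrices are positive semidefinite and sum to $I$. Therefore $t^{i,u}_j=\langle u,\Pi_{ij}u\rangle$ defines a probability vector, and
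$$\Phi(t^{i,u})=\tfrac12\|y_i-A_if\|_p .$$
Write $\mathbb E_{i,u}$ for the expectation over independent draws from $t^{i,u}$.

For $\mathbf j=(j_1,\dots,j_s)$ let $\Pi_{i\mathbf j}=\Pi_{ij_1}\otimes\dots\otimes\Pi_{ij_s}$. For a bounded real function $g$ of $s$ draws, define the $N^s\times N^s$ matrix
$$Q_i(g)=\sum_{\mathbf j}g(\mathbf j)\,\Pi_{i\mathbf j}.$$
It does not depend on $u$, and $\langle u^{\otimes s},Q_i(g)u^{\otimes s}\rangle=\mathbb E_{i,u}\,g$. Moreover,
$$Q_i(g^2)-Q_i(g)^2=\sum_{\mathbf j}\big(g(\mathbf j)I-Q_i(g)\big)\Pi_{i\mathbf j}\big(g(\mathbf j)I-Q_i(g)\big)\succeq0 ,$$
so $\|Q_i(g)u^{\otimes s}\|_2^2\le\mathbb E_{i,u}\,g^2$. Lemma 1, applied to the vectors $u^{\otimes s}$, gives
$$\mathbb E_\sigma\sup_u\sum_i\sigma_i\,\mathbb E_{i,u}\,g\le\sqrt{2ms\log N}\;\sup_{i,u}\big(\mathbb E_{i,u}\,g^2\big)^{1/2}.\tag{2}$$

Let $g_0=\widehat\Phi_1$. For $l\ge1$ let $g_l=\widehat\Phi_{2^l}-\widehat\Phi_{2^{l-1}}$, where the second estimator uses the first half of the $2^l$ draws. Lemma 2 gives $(\mathbb E_{i,u}\,g_l^2)^{1/2}\le3p\,2^{-l/2}$ for all $l\ge0$. It also gives, for every $l_0$,
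$$\Big|\Phi(t^{i,u})-\sum_{l=0}^{l_0}\mathbb E_{i,u}\,g_l\Big|\le p\,2^{-l_0/2}.$$
Applying (2) to each $g_l$ with $s=2^l$, we find
$$\tfrac12\mathfrak R(Z)\le3p(l_0+1)\sqrt{\frac{2\log N}m}+p\,2^{-l_0/2}.$$
Take $l_0=\lceil\log_2(1/\zeta)\rceil$ and use $\log N\le2\log(2mD)$. $\square$

For the remaining $p>2$, a standard covering argument gives the right exponent. We include it in the form needed for both theorems. Let $\mu_1(A)\ge\mu_2(A)\ge\dots$ be the singular values of $A$.

**Proposition 2.** *Let $p\ge2$. Suppose that $\operatorname{rank}A_i\le D$ and $\sum_{j\le m}\mu_j(A_i)^p\le\Lambda^p$ for all $i$. Then*
$$\mathfrak R(Z)\le C\Lambda\log(2m)\sqrt{\frac{p+\log D}m}.$$

*Proof.* As before, we may assume that $f$ ranges over a finite-dimensional ball. For any operator $A$ on this space and any $p'\ge2$, the Gaussian moment bound and Jensen's inequality give
$$\big(\mathbb E\|AG\|_{p'}^2\big)^{1/2}\le\sqrt{p'}\Big(\sum_j(AA^*)_{jj}^{p'/2}\Big)^{1/p'}\le\sqrt{p'}\Big(\sum_j\mu_j(A)^{p'}\Big)^{1/p'}.\tag{3}$$

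Write $A_i=A_i'+A_i''$, where $A_i'$ retains the $m$ largest singular values. Then $\|A_i''\|_{op}\le\Lambda m^{-1/p}$. Define the seminorm
$$\mathcal N(f)=\Big(\frac1m\sum_i\big(\|A_i'f\|_p+m^{1/p}\|A_i''f\|_\infty\big)^2\Big)^{1/2}.$$
Apply (3) to $A_i'$ with $p'=p$ and to $A_i''$ with $p'=2+\log D$. This gives $\mathbb E\,\mathcal N(G)\le C\Lambda\sqrt{p+\log D}$.

Every $v\in\ell_2$ satisfies
$$\|v\|_p\le\|v\|_\infty^{1-2/p}\|v\|_2^{2/p}\le m^{1/p}\|v\|_\infty+m^{1/p-1/2}\|v\|_2 .$$
Hence, for $f,f'$ in the unit ball, the vectors $(\|y_i-A_if\|_p)_i$ and $(\|y_i-A_if'\|_p)_i$ are at distance at most $\mathcal N(f-f')+2\Lambda/\sqrt m$ in the metric of (d). By (c), the set of these vectors satisfies
$$\log N(\delta)\le C\Lambda^2(p+\log D)/\delta^2\qquad\text{for }\delta\ge4\Lambda/\sqrt m .$$
Its diameter is at most $2\Lambda$. Apply (d) with $\delta_0=4\Lambda/\sqrt m$ and $\delta_1=4\Lambda$. $\square$

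*Proof of the upper bounds in Theorem 1.* By (a) it suffices to bound $\mathfrak R(Z)$. For even $p$, use Proposition 1 with $D=d$. For other $p>2$, use Proposition 2 with $D=d$ and $\Lambda=k^{1/p}$.

For $p<2$, (b) gives $\mathfrak R(Z)\le\mathrm{Lip}_p\sqrt{2d/m}$. Also $\mathfrak R(Z)\le\mathrm{Lip}_p$, because $\|y_i-A_if\|_p$ differs from $\|y_i\|_p$ by at most $\mathrm{Lip}_p$. The smaller of these two bounds is at most $\sqrt2\rho$. $\square$

*Proof of the upper bounds in Theorem 2.* Hypothesis 3 reads $\sum_j\mu_j(A_i)^{2r}\le1$, so $\mu_j(A_i)\le j^{-1/(2r)}$. Keep only the $D=\lceil m^r\rceil$ largest singular values of each $A_i$. Since $\|\cdot\|_p\le\|\cdot\|_2$, this changes $\mathfrak R(Z)$ by at most $m^{-1/2}$. For even $p$, apply Proposition 1. Otherwise apply Proposition 2, where Hölder's inequality allows $\Lambda=m^{(1/p-1/(2r))_+}$. $\square$

## 4 Overfitting in Multi-Task SVR

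We now show that the upper bound for non-even $p$ is nearly attained, by a function with no training error.

**Theorem 3.** *Suppose that $p$ is not an even integer, and let $m,d\ge1$. There exist a finite set $\mathcal X$, a kernel satisfying Hypothesis 1 and a number $\theta\ge0$ with the following property. Let $X$ be uniform on $\mathcal X$ and $Y=0$. For every training set $Z$ of size $m$ there is $f\in\mathcal B$ such that*
$$R(f)-R_{emp}(f,Z)\ge\rho\,e^{-C_p\omega(k)}\qquad\text{for all }\epsilon\in[0,\theta],$$
*and such that $R_{emp}(f,Z)=0$ when $\epsilon=\theta$.*

The first step shows that a $p$-norm of polynomially many linear forms detects the parity $\chi(v)=v_1\cdots v_q$ of $q$ signs, with an inverse polynomial margin. This is the only step that uses the assumption on $p$.

**Lemma 3.** *Suppose that $p$ is not an even integer. For every sufficiently large even $q$, with $T=\lceil q^{2p+3}\rceil$, there exist $B\in\{\pm1\}^{T\times q}$, a sign $\varsigma$ and $\theta_0>0$ such that, for all $v\in\{\pm1\}^q$,*
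$$T^{-1/p}\|Bv\|_p\le\theta_0\quad\text{if }\chi(v)=-\varsigma,\qquad T^{-1/p}\|Bv\|_p\ge\theta_0+q^{-p}\quad\text{if }\chi(v)=\varsigma .$$

*Proof.* Take $q>p$. Let $\xi$ be uniform on $\{\pm1\}^q$, and set
$$S=\sum_j\xi_j,\qquad\theta_0^p=\mathbb E|S|^p,\qquad\beta=\mathbb E\,\chi(\xi)|S|^p .$$

We first bound $|\beta|$ from below. Let $l\ge0$ be the integer with $2l<p<2l+2$, and let $P_l$ be the Taylor polynomial of the cosine of degree $2l$. For real $z$, a change of variable gives
$$\int_0^\infty\big(\cos(zt)-P_l(zt)\big)\,t^{-1-p}\,dt=\kappa_p|z|^p,$$
where $\kappa_p$ is a finite constant. The integral converges absolutely because $2l<p<2l+2$.

The character $\chi$ is orthogonal to every polynomial of degree less than $q$, and $\mathbb E\,\chi(\xi)e^{itS}=(i\sin t)^q$. Substituting $z=S$ therefore yields
$$\kappa_p\beta=(-1)^{q/2}\int_0^\infty\frac{\sin^qt}{t^{1+p}}\,dt .$$
The integrand is nonnegative. On $|t-\pi/2|\le q^{-1/2}$ we have $t\le3$ and $\sin^qt\ge(1-\frac1{2q})^q\ge\frac12$. Thus $|\kappa_p\beta|\ge3^{-1-p}q^{-1/2}$, and
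$$|\beta|\ge C_p^{-1}q^{-1/2}.\tag{4}$$

Now choose the rows of $B$ independently and uniformly from $\{b\in\{\pm1\}^q:\chi(b)=1\}$. For fixed $v$, the vector $(b_jv_j)_j$ has density $1+\chi(v)\chi(\cdot)$ with respect to the uniform law. Hence
$$\mathbb E|\langle b,v\rangle|^p=\theta_0^p+\chi(v)\beta .$$
The variables $|\langle b,v\rangle|^p$ lie in $[0,q^p]$. By Hoeffding's inequality and (4), the quantity $T^{-1}\|Bv\|_p^p$ deviates from this mean by more than $|\beta|/2$ with probability at most
$$2\exp\big(-T\beta^2/(2q^{2p})\big)\le2\exp(-q^2/C_p).$$
For large $q$ this is less than $2^{-q}$, so some $B$ has deviation at most $|\beta|/2$ for every $v$.

Let $\varsigma$ be the sign of $\beta$ and $z=T^{-1/p}\|Bv\|_p\le q$. If $\chi(v)=-\varsigma$, then $z\le\theta_0$. If $\chi(v)=\varsigma$, then $z^p-\theta_0^p\ge|\beta|/2$. The mean value theorem and (4) then give $z-\theta_0\ge|\beta|/(2pq^{p-1})\ge q^{-p}$ for large $q$. $\square$

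The second step stores many signs in one vector, so that each can be read as the parity of any one of many disjoint blocks. This is the classical local decoding of Reed–Muller codes [20].

**Lemma 4.** *Let $q$ be a power of two and $2\le n\le q$. Put $M=\lfloor q/n\rfloor^n$ and $\nu=(q^n-1)/(q-1)$. There exist a set $\Omega$ of size $q\nu+1$ and, for each of $M$ indices $x$, a collection of $\nu$ pairwise disjoint $q$-element blocks $\Omega_{x,L}\subset\Omega$, with the following property. For any signs $(z_x)$ there is $w\in\{\pm1\}^\Omega$ such that $\chi(w|_{\Omega_{x,L}})=z_x$ for all $x$ and $L$.*

*Proof.* Let $\mathcal L$ be the set of the $\nu$ one-dimensional subspaces of $\mathbb F_q^n$, and let $\Omega$ be the disjoint union of $\mathbb F_q^n$ and $\mathcal L$. Fix $\Gamma\subset\mathbb F_q$ with $h=\lfloor q/n\rfloor$ elements. For $x\in\Gamma^n$ and $L\in\mathcal L$, put
$$\Omega_{x,L}=\big((x+L)\setminus\{x\}\big)\cup\{L\}.$$
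For fixed $x$ these blocks are disjoint, and each has $q$ elements.

Let $\psi:\mathbb F_q\to\{\pm1\}$ be a nontrivial additive character. By interpolation there is a polynomial $F$, of degree less than $h$ in each variable, with $\psi(F(x))=z_x$ on $\Gamma^n$. Its total degree is at most $n(h-1)\le q-2$. Since $\sum_{t\in\mathbb F_q}t^j=0$ for $0\le j\le q-2$, the values of $F$ sum to zero on every affine line. The product of $\psi\circ F$ over $(x+L)\setminus\{x\}$ is therefore $z_x$. Take $w=\psi\circ F$ on $\mathbb F_q^n$ and $w=1$ on $\mathcal L$. $\square$

*Proof of Theorem 3.* Consider $M$ contractions $A_x$ from a common Euclidean space to $\mathbb R^D$. Call them an *$(M,D,\gamma)$-family* if there is $\theta\ge0$ such that, for every set $J$ of indices, some $u$ with $\|u\|_2\le1$ satisfies
$$\|A_xu\|_p\le\theta\quad(x\in J),\qquad\|A_xu\|_p\ge\theta+\gamma\quad(x\notin J).\tag{5}$$
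We can always increase $D$ by adding zero coordinates.

*Step 1: a family from the code.* With the notation of Lemmas 3 and 4, let $D=T\nu$ and define $A_x:\mathbb R^\Omega\to\mathbb R^D$ by
$$A_xu=(Tq)^{-1/2}\big(B\,u|_{\Omega_{x,L}}\big)_{L\in\mathcal L}.$$
This is a contraction, because $\|B\|_{op}\le\sqrt{Tq}$ and the blocks are disjoint.

Given $J$, apply Lemma 4 with $z_x=-\varsigma$ on $J$ and $z_x=\varsigma$ elsewhere, and take $u=w/\sqrt{|\Omega|}$. Then
$$\|A_xu\|_p=\frac{D^{1/p}}{\sqrt{Tq|\Omega|}}\Big(\frac1\nu\sum_L\frac1T\big\|B\,w|_{\Omega_{x,L}}\big\|_p^p\Big)^{1/p}.$$
All blocks in this sum have parity $z_x$, and $Tq|\Omega|\le2q^2D$. By Lemma 3 we have an $(M,D,\frac12D^{1/p-1/2}q^{-p-1})$-family.

*Step 2: parameters.* We claim that for every $k\ge1$ there is an $(M,k,\gamma)$-family with
$$k\,e^{-C_p\omega(k)}\le M\le k,\qquad\gamma\ge k^{1/p-1/2}e^{-C_p\omega(k)}.\tag{6}$$
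For $k$ bounded in terms of $p$, use the identity of $\mathbb R$, which is a $(1,1,1)$-family with $\theta=0$, and note that $\omega(k)\ge\omega(1)>0$.

For large $k$, let $q$ be the power of two in $[e^{\omega(k)},2e^{\omega(k)})$, and let $n=\lfloor\log_qk-2p-4\rfloor$. Then $2\le n\le q$, $n\le\log(3k)/\omega(k)$ and $2n\le\log(3k)$. It follows that $n\log(2n)\le\omega(k)$, and so
$$k\,q^{-2p-5}e^{-\omega(k)}\le\Big(\frac q{2n}\Big)^n\le M\le q^n\le D\le q^{n+2p+4}\le k .$$
Both $M$ and $D$ are thus within a factor $e^{C_p\omega(k)}$ of $k$, and Step 1 gives (6).

*Step 3: more inputs and outputs.* Let $b=\lceil2m/M\rceil\le3m/M$. On the direct sum of $b$ copies of the feature space, define $A_{(x,j)}(u_1,\dots,u_b)=A_xu_j$. Choosing each $u_j$ by (5) and dividing by $\sqrt b$ shows that this is a $(bM,k,\gamma/\sqrt b)$-family.

If $p<2$, we also repeat each output vector $b'=\lfloor d/k\rfloor\ge d/(2k)$ times and divide by $\sqrt{b'}$. This preserves operator norms and multiplies all $p$-norms by $(b')^{1/p-1/2}$.

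In all cases (6) yields an $(M',d,\gamma')$-family with $M'\ge2m$ and $\gamma'\ge\rho\,e^{-C_p\omega(k)}$.

*Step 4: the learning problem.* Let $\mathcal X$ index this last family, let $\theta$ be its threshold, and let $K(x,x')=A_xA_{x'}^*$. Given $Z$, let $J$ be its set of inputs and $\widehat P$ their empirical distribution. Choose $u$ as in (5) and put $f(x)=A_xu$. For $0\le\epsilon\le\theta$,
$$R(f)-R_{emp}(f,Z)=\sum_{x\in\mathcal X}\Big(\frac1{M'}-\widehat P(x)\Big)\big(c(0,f,x)-(\theta-\epsilon)\big).$$
For $x\in J$ both factors are nonpositive. There are at least $M'/2$ other terms, and each is at least $\gamma'/M'$. The sum is therefore at least $\gamma'/2$. When $\epsilon=\theta$, the loss vanishes on $J$. $\square$

*Proof of the lower bounds in Theorems 1 and 2.* Theorem 3 gives the lower bound in Theorem 1(ii).

For Theorem 1(i) we use the example of [17], which works for every $p$. Let $X$ be uniform on $\{0,1\}^d$, and take $A_x=\operatorname{diag}(x)$, $Y=0$ and $\epsilon=0$. The choices $u=0,e_1,\dots,e_d$ show that (1) is at least $\mathbb E\max_j(\frac12-\bar X_j)_+$, where the $\bar X_j$ are independent averages of $m$ fair bits. The standard binomial estimate gives
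$$\mathbb P\big(\tfrac12-\bar X_j\ge t\big)\ge C^{-1}e^{-Cmt^2}\qquad(0\le t\le\tfrac12).$$
For $t=\min\big(\frac12,\sqrt{\log(2d)/(Cm)}\big)$, the maximum is thus at least $t$ with probability bounded below by an absolute constant.

For Theorem 2, this example with $d=1$ gives $\Delta_{p,r}(m)\ge1/(C\sqrt m)$ for all $p$ and $r$. If $p$ is not even, take also the kernel of Theorem 3 with $d=m$, embed $\mathbb R^m$ in $\ell_2$, and multiply each $A_x$ by $m^{-1/(2r)}$. Hypothesis 3 then holds. With $Y=0$ and $\epsilon=0$ the loss is homogeneous, so $\Delta_{p,r}(m)\ge m^{1/p-1/(2r)-1/2-o(1)}$. $\square$

## 5 Discussion and Examples

**What stability gains.** Let $f_Z$ minimize $R_{emp}(f,Z)+\lambda\|f\|_{\mathcal H}^2$. By [3, Theorem 1], it is uniformly stable with constant $\mathrm{Lip}_p^2/(2m\lambda)$, and its expected generalization gap is at most twice this number. Taking $\lambda=\mathrm{Lip}_p/\sqrt m$ gives
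$$\mathbb E\,R(f_Z)-\inf_{\mathcal B}R\le2\,\mathrm{Lip}_p/\sqrt m .\tag{7}$$

Any minimizer of the empirical risk over $\mathcal B$ has expected excess risk at most $\Delta_p(m,d)$. For even $p$, every such minimizer therefore matches (7) up to logarithms. For any other $p$, Theorem 3 gives a minimizer whose excess risk exceeds the right side of (7) by a factor $k^{\min(1/p,1/2)-o(1)}$. As in [16], this concerns the worst minimizer. In our example $f=0$ also has zero training error, and the regularizer selects it.

**Functional regression.** Consider responses in $L^2[0,1]$ that are constant on $d$ equal cells. In orthonormal coordinates, the root mean square error is $\|\cdot\|_2$ and the mean absolute error is $d^{-1/2}\|\cdot\|_1$. Both are $1$-Lipschitz, so they have the same stability guarantee. For $m\ge d$, their worst-case uniform deviations are $m^{-1/2}$ up to logarithms and $d^{1/2-o(1)}m^{-1/2}$, respectively. Thus the mean absolute error nearly attains Maurer's bound, which is valid for all Lipschitz losses.

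**Example 1. Schatten kernels.** The table lists some values of the exponent $\alpha$ of Theorem 2.

| Condition on $K(x,x)$ | $p=2$ | $p\downarrow2$ | $p=3$ | $p=4$ | $p=5$ | $p=6$ |
|---|---|---|---|---|---|---|
| $r=1$ (trace class) | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 |
| $r=2$ (Hilbert–Schmidt) | 1/2 | 1/4 | 5/12 | 1/2 | 1/2 | 1/2 |
| $r=3$ | 1/2 | 1/6 | 1/3 | 1/2 | 7/15 | 1/2 |

For non-even $p>2$, the scalar exponent $1/2$ survives exactly when $r\le p/2$. For even $p$ it survives for every finite $r$. Under Hypothesis 1 alone there is no dimension-free rate for any $p$, by the example of [17].

**Example 2. Multiplication and separable kernels.** Let $p=1$ and $K=\operatorname{diag}(k_1,\dots,k_d)$, where the $k_j$ are scalar kernels with $k_j(x,x)\le1$. Then $\|f\|_{\mathcal H}^2=\sum_j\|f_j\|^2$. The scalar contraction inequality remains valid when a term independent of the signs is added inside the supremum [14]. For every $\eta>0$ it gives
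$$m\,\mathfrak R(Z)\le\eta+\sum_{j=1}^d\mathbb E\sup_{f_j}\Big(\sum_i\sigma_i|y_{ij}-f_j(x_i)|-\eta\|f_j\|^2\Big)\le\eta+\frac{dm}{4\eta}.$$
Hence $\mathfrak R(Z)\le\sqrt{d/m}$, which is the rate in (7).

The same bound holds for a separable kernel $k_0(x,x')Q$ with $k_0(x,x)\le1$ and $0\preceq Q\preceq I$, since its unit ball lies in that of $k_0I$. This covers the normalized $d$-task versions of all four examples in [3]. The rate $d^{1-o(1)}/\sqrt m$ therefore requires a kernel that couples the tasks in a way that varies with the input.

## 6 Conclusion

For vector-valued SVR with $d$ tasks and a bounded kernel, stability improves polynomially on uniform convergence exactly when $p$ is not an even integer. For infinite-dimensional outputs, the same distinction decides which Schatten conditions can replace the trace condition without changing the exponent.

The exponents are exact, but we have not determined the lower-order factors. For even $p$, logarithms separate our upper and lower bounds. For other $p$, the factor $e^{C_p\omega(k)}$ comes from the rate and block size of the code in Lemma 4, and we do not know whether it can be replaced by a power of $\log k$.
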